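\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{theorem}

\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}
\newcommand{\eop}{\hfill\hbox{\rule{6pt}{6pt}}\medskip}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{On the exact range of strong subadditivity\\ for Tsallis hypoentropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} The Tsallis hypoentropy $H_{\lambda,q}$ of finitely valued random variables is known to be strongly subadditive for $1\le q\le 2$. We find all $\lambda,q>0$ with this property. For any positive normalization, it holds if and only if either $q\ge1$, or $q<1$ and $\lambda$ does not exceed the unique positive root of
\[
(1+\lambda)^q+4(1+\lambda/4)^q=1+4(1+\lambda/2)^q .
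\]
In this range we determine the cases of equality and add a remainder term built from the quadratic entropy. Its constant is the best possible for $q\le 1$ and for $q\ge2$, and is at least $27/32$ of the best possible for $1<q<2$. For density matrices, subadditivity holds in exactly the same range, whereas strong subadditivity fails for all $\lambda,q>0$.

\vspace{3mm}

\section{Preliminaries}

All random variables in this paper take finitely many values. We write $p(x_i)$ for $Pr(X=x_i)$ and $p(x_i,y_j,z_k)$ for the joint probabilities of $X$, $Y$ and $Z$. An entropy of several variables means the entropy of their joint distribution. We put $\ln_q x\equiv\frac{x^{1-q}-1}{1-q}$ for $q\neq1$ and $\ln_1x\equiv\log x$.

The Tsallis entropy \cite{Tsa} is
\[
T_q(X)\equiv\sum_i p(x_i)\ln_q\frac1{p(x_i)}\qquad(q>0).
\]
For $q\ge1$, its subadditivity goes back to Dar\'oczy \cite{Dar} and its strong subadditivity was shown by Furuichi \cite{Fur}. For $0<q<1$, any two independent nonconstant variables violate subadditivity.

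In 2014 Furuichi, Mitroi-Symeonidis and Symeonidis \cite{FMS} introduced the \emph{Tsallis hypoentropy} at the level $\lambda>0$,
\begin{equation}\label{H}
H_{\lambda,q}(X)\equiv\frac{h}{\lambda}\left\{-(1+\lambda)\ln_q\frac1{1+\lambda}+\sum_i(1+\lambda p(x_i))\ln_q\frac1{1+\lambda p(x_i)}\right\},
\end{equation}
where $h=h(\lambda,q)>0$ is a normalizing factor. With $h=\lambda^{1-q}$ or $h=(1+\lambda)^{1-q}$, it is Ferreri's hypoentropy \cite{Fer} at $q=1$ and tends to $T_q(X)$ as $\lambda\to\infty$. It vanishes identically at $q=0$, so we consider it for $q>0$ only. The main theorem of \cite{FMS} is the strong subadditivity
\begin{equation}\label{SSA}
H_{\lambda,q}(X,Y,Z)+H_{\lambda,q}(Z)\le H_{\lambda,q}(X,Z)+H_{\lambda,q}(Y,Z)
\end{equation}
for $1\le q\le2$ and $h=\lambda^{1-q}$. The case $h=(1+\lambda)^{1-q}$ is left unresolved there. Since $h$ is a common factor of the four terms, however, it has no influence on (\ref{SSA}), and we allow any $h>0$. The real question is the range of $(\lambda,q)$, and we know of no published extension of it.

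Theorem \ref{main} gives the exact range. In contrast with the Tsallis entropy, it contains pairs with any $q\in(0,1)$, and its boundary is detected by two independent fair bits. The argument of \cite{FMS} is not available for these $q$, because it uses $p^q\le p$. We show instead that the relevant functional on $2\times2$ tables can have no interior minimum other than the uniform table (Proposition \ref{rigid}).

The closest recent work concerns a different quantity, the subentropy. Patil \cite{Pat} proved its classical strong subadditivity by working with the unnormalized slices of a joint distribution. Zhang, Zhang and Ma \cite{ZZM} compared its subadditivity gap sharply with that of the quadratic entropy $T_2$. They merge rows and columns to reach $2\times2$ tables, find the uniform table among the cases of equality, and pass to density matrices by dephasing. Our Theorem \ref{remainder} is a comparison of the same type, and we also use slices, merging and dephasing. No result on the subentropy is needed below.

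\section{Mutual hypoentropy and $2\times2$ tables}

The gap in (\ref{SSA}) and its counterpart for $T_2$ are denoted by
\begin{eqnarray*}
I_{\lambda,q}(X;Y|Z)&\equiv&H_{\lambda,q}(X,Z)+H_{\lambda,q}(Y,Z)-H_{\lambda,q}(X,Y,Z)-H_{\lambda,q}(Z),\\
L(X;Y|Z)&\equiv&T_2(X,Z)+T_2(Y,Z)-T_2(X,Y,Z)-T_2(Z).
\end{eqnarray*}
The first extends the Tsallis conditional mutual hypoentropy of \cite{FMS}.

\begin{Def}
A \emph{table} is a matrix $P=(p_{ij})$ with nonnegative entries. Let $r_i$ and $c_j$ be its row and column sums, and let $s$ be its \emph{mass}, the sum of all entries. For a function $F$ with $F(0)=0$ we set
\[
\Delta_F(P)\equiv F(s)+\sum_{i,j}F(p_{ij})-\sum_iF(r_i)-\sum_jF(c_j).
\]
For $F(x)=x^2/2$ we denote this quantity by $M(P)$.
\end{Def}

Expanding the squares gives
\[
M(P)=\frac12\sum_{i\ne i',\,j\ne j'}p_{ij}p_{i'j'},\qquad M\begin{pmatrix}a&b\\c&d\end{pmatrix}=ad+bc .
\]
Hence $M(P)\ge0$, and $M(P)=0$ exactly when $P$ is supported on one row or one column. In that case $\Delta_F(P)=0$ for every $F$.

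For $q\ge0$ we define $f_q$ on $[0,\infty)$ by
\[
f_q''(x)=\varphi(x)\equiv(1+x)^{q-2},\qquad f_q(0)=f_q'(0)=0 .
\]
Explicitly, $f_q(x)=\frac{(1+x)^q-1-qx}{q(q-1)}$ for $q\ne0,1$, while $f_1(x)=(1+x)\log(1+x)-x$ and $f_0(x)=x-\log(1+x)$. As $(1+x)\ln_q\frac1{1+x}=-qf_q(x)-x$, Eq.(\ref{H}) becomes
\begin{equation}\label{Hf}
H_{\lambda,q}(X)=\frac{qh}{\lambda}\Big\{f_q(\lambda)-\sum_if_q(\lambda p(x_i))\Big\}.
\end{equation}
Let $P_k$ be the table with entries $\lambda p(x_i,y_j,z_k)$. Its mass is $\lambda p(z_k)\le\lambda$, and
\begin{equation}\label{slices}
I_{\lambda,q}(X;Y|Z)=\frac{qh}{\lambda}\sum_k\Delta_{f_q}(P_k),\qquad
L(X;Y|Z)=\frac2{\lambda^2}\sum_kM(P_k)\ge0 .
\end{equation}

The next identity is a form of the chain rule.

\begin{Lem}\label{chain}
For an $n\times m$ table $P$, put $S_{ij}\equiv\sum_{i'\le i,\,j'\le j}p_{i'j'}$, $R_{ij}\equiv\sum_{j'\le j}p_{ij'}$, $C_{ij}\equiv\sum_{i'\le i}p_{i'j}$ (empty sums being $0$) and
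\[
P^{ij}\equiv\begin{pmatrix}S_{i-1,j-1}&C_{i-1,j}\\R_{i,j-1}&p_{ij}\end{pmatrix}.
\]
Then $P^{ij}$ has mass $S_{ij}$, and for every $F$ with $F(0)=0$,
\[
\Delta_F(P)=\sum_{i=1}^n\sum_{j=1}^m\Delta_F(P^{ij}).
\]
\end{Lem}

\textit{Proof:} The row sums of $P^{ij}$ are $S_{i-1,j}$ and $R_{ij}$, and its column sums are $S_{i,j-1}$ and $C_{ij}$. Therefore
\begin{eqnarray*}
\Delta_F(P^{ij})&=&\{F(S_{ij})-F(S_{i-1,j})-F(S_{i,j-1})+F(S_{i-1,j-1})\}+F(p_{ij})\\
&&-\{F(R_{ij})-F(R_{i,j-1})\}-\{F(C_{ij})-F(C_{i-1,j})\}.
\end{eqnarray*}
On summing over $i$ and $j$, the three braces telescope to $F(s)$, $\sum_iF(r_i)$ and $\sum_jF(c_j)$.
\eop

It is thus enough to estimate $\Delta_{f_q}$ on $2\times2$ tables of mass at most $\lambda$.

\section{The uniform table and the critical level}

Let $U_s$ be the $2\times2$ table with all entries equal to $s/4$. For $s>0$ we put
\[
D_q(s)\equiv\Delta_{f_q}(U_s)=f_q(s)+4f_q(s/4)-4f_q(s/2),\qquad
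A_q(s)\equiv\frac{D_q(s)}{M(U_s)}=\frac{8D_q(s)}{s^2}.
\]
Since $f_q(x)\sim x^2/2$ as $x\to0$, we have $A_q(s)\to1$ as $s\to0$. For $q\ne0,1$,
\begin{equation}\label{D}
q(q-1)D_q(s)=(1+s)^q+4(1+s/4)^q-4(1+s/2)^q-1 .
\end{equation}
We control $A_q$ by the classical argument for integrands with one change of sign (see \cite{Kar}).

\begin{Lem}\label{cross}
Let $0\le\gamma<1$, $0\le q\le q'<2$ and $0<s'\le s$, with $(q',s')\ne(q,s)$. If $A_q(s)\ge\gamma$, then $A_{q'}(s')>\gamma$.
\end{Lem}

\textit{Proof:} Integrating $\varphi(x)=\frac1{\Gamma(2-q)}\int_0^\infty e^{-t(1+x)}t^{1-q}dt$ twice in $x$, we get
\[
f_q(x)=\frac1{\Gamma(2-q)}\int_0^\infty(e^{-tx}-1+tx)e^{-t}t^{-1-q}dt .
\]
We insert this into $A_q(s)$ and substitute $\tau=st$. The linear terms cancel, and
\begin{equation}\label{laplace}
A_q(s)-\gamma=\frac{s^{q-2}}{\Gamma(2-q)}\int_0^\infty(K(\tau)-\gamma)e^{-\tau/s}\tau^{1-q}d\tau ,
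\end{equation}
where, with $w=e^{-\tau/4}$,
\[
K(\tau)\equiv\frac{8(w^4-4w^2+4w-1)}{\tau^2}=8\left(\frac{1-w}{\tau}\right)^2(w^2+2w-1).
\]
For $0<\tau<4\log(1+\sqrt2)$ the last two factors are positive and strictly decreasing, so $K$ decreases from $1$ to $0$. For $\tau>4\log(1+\sqrt2)$ it is negative. Hence there is $\tau_0>0$ such that $K>\gamma$ on $(0,\tau_0)$ and $K<\gamma$ on $(\tau_0,\infty)$.

Replacing $(q,s)$ by $(q',s')$ multiplies the integrand in (\ref{laplace}) by the positive and strictly decreasing function $g(\tau)=\tau^{q-q'}e^{-\tau(1/s'-1/s)}$. We have $(K(\tau)-\gamma)(g(\tau)-g(\tau_0))>0$ for $\tau\ne\tau_0$. So the new integral is strictly larger than $g(\tau_0)$ times the old one, which is nonnegative.
\eop

\begin{Prop}\label{level}
For $0\le q<1$ the function $A_q$ has exactly one zero $\lambda_q$ in $(0,\infty)$. It is positive on $(0,\lambda_q)$ and negative on $(\lambda_q,\infty)$. The number $\lambda_q$ increases strictly with $q$ and tends to $\lambda_0$ as $q\to0$, where $\lambda_0\simeq4.357$ is the positive root of $\lambda^3+\lambda^2-16\lambda-32=0$. Moreover,
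\begin{equation}\label{asym}
\lambda_q\sim\frac1{(\log2)^2}\cdot\frac1{1-q}\log\frac1{1-q}\qquad(q\to1).
\end{equation}
\end{Prop}

\textit{Proof:} For $0<q<1$, Eq.(\ref{D}) gives
\begin{equation}\label{infty}
\lim_{s\to\infty}\frac{D_q(s)}{s^q}=\frac{(1-2^{1-q})^2}{q(q-1)},
\end{equation}
which is negative. For $q=0$ we have $D_0(s)=\log\frac{(1+s/2)^4}{(1+s)(1+s/4)^4}$ and
\[
(1+s/2)^4-(1+s)(1+s/4)^4=\frac{s^2}{256}(32+16s-s^2-s^3).
\]
In both cases $A_q$ is positive near $0$ and negative for large $s$, so it has a zero. Lemma \ref{cross} with $\gamma=0$ yields the uniqueness, the signs and the monotonicity in $q$. If $s>\lambda_0$, then $D_q(s)<0$ for small $q$ by continuity. Hence $\lambda_q\to\lambda_0$.

To prove (\ref{asym}), fix $C>0$, put $\eta=1-q$ and $s=C\eta^{-1}\log(1/\eta)$, and let $\eta\to0$. For $k=1,2,4$, Taylor's formula gives $(1+s/k)^q=(s/k)^q+q(s/k)^{-\eta}+O(\eta/s)$. Also $s^{-\eta}=1-(1+o(1))\eta\log(1/\eta)$. So the right hand side of (\ref{D}) equals
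\[
s^q(2^\eta-1)^2+s^{-\eta}(1+O(\eta))-1+O(\eta/s)=\left\{C(\log2)^2-1+o(1)\right\}\eta\log\frac1\eta .
\]
For small $\eta$ we thus have $s<\lambda_q$ if $C(\log2)^2<1$, and $s>\lambda_q$ if $C(\log2)^2>1$.
\eop

We call $\lambda_q$ the \emph{critical level}. For $0<q<1$ it is, by (\ref{D}), the unique positive root of
\begin{equation}\label{crit}
(1+\lambda)^q+4(1+\lambda/4)^q=1+4(1+\lambda/2)^q .
\end{equation}
For example, $\lambda_{1/2}\simeq9.8$ and $\lambda_{0.9}\simeq70$. At $q=1$ we need the following bounds.

\begin{Lem}\label{one}
For all $s>0$ we have $0<A_1(s)\le\dfrac{32}{27(1+s)}$.
\end{Lem}

\textit{Proof:} From $f_1'(x)=\log(1+x)$ we find
\[
D_1'(s)=\log\frac{(1+s)(1+s/4)}{(1+s/2)^2}=\log\left(1+\frac{s}{(2+s)^2}\right)>0 .
\]
The arithmetic-geometric mean inequality for $1,\frac{1+s}2,\frac{1+s}2$ reads $(2+s)^3\ge\frac{27}4(1+s)^2$. Hence
\[
D_1'(s)\le\frac s{(2+s)^2}\le\frac4{27}\cdot\frac{s(2+s)}{(1+s)^2}=\frac4{27}\cdot\frac d{ds}\frac{s^2}{1+s},
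\]
and integration from $0$ gives both bounds.
\eop

\section{Extremality of the uniform table}

In the next two statements we assume
\begin{equation}\label{ass}
0<q\le1,\qquad s>0,\qquad0\le\gamma\le\varphi(s),\qquad(q,\gamma)\ne(1,0),
\end{equation}
and we put $F(x)\equiv f_q(x)-\gamma x^2/2$ and $\psi\equiv F''=\varphi-\gamma$. Note that $\psi>0$ on $[0,s)$. The quantity
\[
W(x,y)\equiv(y-x)(\psi(x)+\psi(y))
\]
is twice the trapezoidal approximation of $\int_x^y\psi$. The key fact is that it grows when the interval moves to the right and the integral is kept fixed.

\begin{Lem}\label{trap}
Assume (\ref{ass}). Let $0\le a<b<s$ and $a<a'<b'<s$. If $\int_a^b\psi=\int_{a'}^{b'}\psi$, then $W(a,b)<W(a',b')$.
\end{Lem}

\textit{Proof:} For $0\le t\le F'(a')-F'(a)$, define $x=x(t)$ and $y=y(t)$ in $[0,s)$ by $F'(x)=F'(a)+t$ and $F'(y)=F'(b)+t$. This path leads from $(a,b)$ to $(a',b')$, and it satisfies $x<y$, $\frac{dx}{dt}=1/\psi(x)$ and $\frac{dy}{dt}=1/\psi(y)$. Consequently
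\[
\psi(x)\psi(y)\frac{dW}{dt}=\psi(x)^2-\psi(y)^2+(y-x)\{\psi'(x)\psi(y)+\psi'(y)\psi(x)\}=E_0+\gamma E_1,
\]
where
\begin{eqnarray*}
E_0&\equiv&\varphi(x)^2-\varphi(y)^2+(y-x)\{\varphi'(x)\varphi(y)+\varphi'(y)\varphi(x)\},\\
E_1&\equiv&2\int_x^y\varphi'(u)du-(y-x)\{\varphi'(x)+\varphi'(y)\}.
\end{eqnarray*}
Since $\varphi'$ is strictly concave, $E_1>0$. With $\kappa=2-q\ge1$ and $\sigma=\log\frac{1+y}{1+x}>0$, we have
\[
\frac{E_0}{\varphi(x)\varphi(y)}=e^{\kappa\sigma}-e^{-\kappa\sigma}-\kappa(y-x)\left(\frac1{1+x}+\frac1{1+y}\right)=2(\sinh\kappa\sigma-\kappa\sinh\sigma).
\]
This is zero for $q=1$ and positive for $q<1$, as the power series of $\sinh$ shows. By (\ref{ass}) we obtain $\frac{dW}{dt}>0$.
\eop

\begin{Prop}\label{rigid}
Assume (\ref{ass}) and $\Delta_F(U_s)\ge0$. Then $\Delta_F(P)\ge0$ for every $2\times2$ table $P$ of mass $s$. Equality is possible only if $M(P)=0$ or $P=U_s$.
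\end{Prop}

\textit{Proof:} Suppose first that $P$ has a zero entry. After permuting rows and columns,
\begin{eqnarray*}
\Delta_F(P)=\Delta_F\begin{pmatrix}a&b\\c&0\end{pmatrix}&=&F(a+b+c)+F(a)-F(a+b)-F(a+c)\\
&=&\int_0^b\!\!\int_0^c\psi(a+u+v)\,dv\,du\ \ge\ 0,
\end{eqnarray*}
with equality only if $M(P)=bc=0$.

The continuous function $\Delta_F$ attains its minimum on the compact set of $2\times2$ tables of mass $s$. We show that a minimizer with positive entries must be $U_s$. Both assertions follow from this: the minimum is then nonnegative, and so any table with $\Delta_F(P)=0$ is a minimizer.

Let such a minimizer have rows $(a_1,a_2)$ and $(b_1,b_2)$, with sums $a_0\le b_0$. For real $v_1,v_2$ and small $|t|$, let $P(t)$ be the table with rows $(a_1+tv_1,a_2+tv_2)$ and $(b_1-tv_1,b_2-tv_2)$. Its column sums do not depend on $t$. The derivative of $\Delta_F(P(t))$ at $t=0$ is
\[
\sum_{j=1}^2v_j\left\{F'(a_j)-F'(b_j)-F'(a_0)+F'(b_0)\right\},
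\]
and it vanishes for all $v_1,v_2$. This means that
\begin{equation}\label{first}
\int_{a_1}^{b_1}\psi=\int_{a_2}^{b_2}\psi=\int_{a_0}^{b_0}\psi .
\end{equation}
Suppose that $a_0<b_0$. Then $a_j<b_j$ for $j=1,2$ by (\ref{first}), and we choose $v_j=b_j-a_j>0$. Since $v_1+v_2=b_0-a_0$, the second derivative at $t=0$ is
\[
\sum_{j=1}^2v_j^2(\psi(a_j)+\psi(b_j))-(v_1+v_2)^2(\psi(a_0)+\psi(b_0))=\sum_{j=1}^2v_j\{W(a_j,b_j)-W(a_0,b_0)\}.
\]
As $a_j<a_0$ and $b_j<b_0<s$, this is negative by (\ref{first}) and Lemma \ref{trap}, which contradicts minimality. Hence $a_0=b_0$, and (\ref{first}) shows that the two rows coincide. The transposed table is a minimizer as well, so the two columns also coincide, and the table is $U_s$.
\eop

We now pass to all values of $q$.

\begin{Def}
A pair $(\lambda,q)$ of positive numbers is \emph{admissible} if $q\ge1$, or if $q<1$ and $\lambda\le\lambda_q$. For an admissible pair we set
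\[
\gamma_{\lambda,q}\equiv\min\left\{1,(1+\lambda)^{q-2},A_q(\lambda)\right\},\qquad
\theta_q\equiv\begin{cases}27/32&(1<q<2),\\1&(\text{otherwise}).\end{cases}
\]
\end{Def}

\begin{Prop}\label{bound}
Let $(\lambda,q)$ be admissible. Then $\gamma_{\lambda,q}=0$ if $q<1$ and $\lambda=\lambda_q$, and $\gamma_{\lambda,q}>0$ in all other cases. Every table $P$ of mass at most $\lambda$ satisfies
\[
\Delta_{f_q}(P)\ge\theta_q\gamma_{\lambda,q}M(P).
\]
\end{Prop}

\textit{Proof:} By Lemma \ref{chain} we may assume that $P$ has the two rows $(a,b)$ and $(c,d)$, and mass $s\in(0,\lambda]$. We distinguish three cases.

\begin{itemize}
\item[(1)] Let $0<q\le1$ and $\gamma=\gamma_{\lambda,q}$. The sign of $\gamma$ is given by Proposition \ref{level} and Lemma \ref{one}. Since $\gamma\le\varphi(\lambda)\le\varphi(s)<1$, condition (\ref{ass}) holds. From $A_q(\lambda)\ge\gamma$ and Lemma \ref{cross} we get $A_q(s)\ge\gamma$, that is, $\Delta_F(U_s)\ge0$. Proposition \ref{rigid} now gives $\Delta_{f_q}(P)-\gamma M(P)=\Delta_F(P)\ge0$.

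\item[(2)] Let $1<q<2$. Euler's beta integral gives $\varphi(x)=\int_1^\infty\frac{d\mu(u)}{u+x}$ with the positive measure $d\mu(u)=\frac{\sin\pi(2-q)}{\pi}(u-1)^{q-2}du$. Integrating twice, we obtain
\[
f_q(x)=\int_1^\infty uf_1(x/u)\,d\mu(u),\qquad A_q(\lambda)=\int_1^\infty A_1(\lambda/u)\frac{d\mu(u)}u .
\]
Lemma \ref{one} shows that $A_q(\lambda)>0$ and that $\gamma_{\lambda/u,1}\ge\frac{27}{32}A_1(\lambda/u)$. We apply case (1), with the pair $(\lambda/u,1)$, to the table $P/u$. As $M(P/u)=M(P)/u^2$, this yields
\begin{equation}\label{mix}
\Delta_{f_q}(P)=\int_1^\infty u\,\Delta_{f_1}(P/u)\,d\mu(u)\ge\frac{27}{32}A_q(\lambda)M(P),
\end{equation}
and $A_q(\lambda)\ge\gamma_{\lambda,q}$.

\item[(3)] Let $q\ge2$, so that $\varphi$ is nondecreasing and $\varphi\ge1$. With
\[
\Phi(x,y)\equiv f_q(x+y)-f_q(x)-f_q(y)=\int_0^x\!\!\int_0^y\varphi(u+v)\,dv\,du
\]
we have $\Delta_{f_q}(P)=\Phi(a+c,b+d)-\Phi(a,b)-\Phi(c,d)$. We cut the rectangle $[0,a+c]\times[0,b+d]$ along $u=a$ and $v=b$. The piece $[0,a]\times[0,b]$ contributes $\Phi(a,b)$, and the piece $[a,a+c]\times[b,b+d]$ contributes at least $\Phi(c,d)$. The other two pieces contribute at least their areas $ad$ and $bc$. Hence $\Delta_{f_q}(P)\ge M(P)$. In particular $A_q(\lambda)\ge1$, so $\gamma_{\lambda,q}=1$.
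\end{itemize}
\eop

\section{The exact range of the subadditivities}

Our main result follows.

\begin{The}\label{main}
For $\lambda>0$, $q>0$ and any $h>0$, the following are equivalent.
\begin{itemize}
\item[(i)] The strong subadditivity (\ref{SSA}) holds for all $X,Y,Z$.
\item[(ii)] $H_{\lambda,q}(X,Y)\le H_{\lambda,q}(X)+H_{\lambda,q}(Y)$ for all $X,Y$.
\item[(iii)] The inequality in (ii) holds when $X$ and $Y$ are independent fair bits.
\item[(iv)] Either $q\ge1$, or $0<q<1$ and $\lambda\le\lambda_q$, the positive root of (\ref{crit}).
\end{itemize}
\end{The}

\textit{Proof:} A constant $Z$ turns (i) into (ii), and (iii) is a special case of (ii). By (\ref{slices}), statement (iii) means $D_q(\lambda)\ge0$, which implies (iv) by Proposition \ref{level}. Finally, (iv) says that $(\lambda,q)$ is admissible. Then $\Delta_{f_q}(P_k)\ge0$ for each $k$ by Proposition \ref{bound}, and (\ref{slices}) gives (i).
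\eop

\begin{Cor}
At a given level $\lambda>0$, the Tsallis hypoentropies of all orders $q>0$ are strongly subadditive if and only if $\lambda\le\lambda_0\simeq4.357$.
\end{Cor}

\textit{Proof:} By Proposition \ref{level}, $\inf_{0<q<1}\lambda_q=\lambda_0$.
\eop

Inside the admissible range the inequality can be strengthened.

\begin{The}\label{remainder}
Let $(\lambda,q)$ be admissible. Then for all $X,Y,Z$,
\begin{equation}\label{rem}
I_{\lambda,q}(X;Y|Z)\ge\frac{q\lambda h}{2}\,\theta_q\gamma_{\lambda,q}\,L(X;Y|Z).
\end{equation}
The statement becomes false if $\theta_q\gamma_{\lambda,q}$ is replaced by any number larger than $\gamma_{\lambda,q}$. Thus the constant is optimal for $q\le1$ and for $q\ge2$, and it is at least $27/32$ of the optimal one for $1<q<2$.
\end{The}

\textit{Proof:} The inequality follows from (\ref{slices}) and Proposition \ref{bound}. For the second assertion we evaluate the ratio $\sum_k\Delta_{f_q}(P_k)/\sum_kM(P_k)$ in examples. If $X$ and $Y$ are fair bits, $Z$ is uniform on $l$ values, and the three are independent, the ratio is $A_q(\lambda/l)$. It equals $A_q(\lambda)$ for $l=1$ and tends to $1$ as $l\to\infty$. If $Z$ is constant and $P_1$ has rows $(\lambda-2t,t)$ and $(t,0)$, the ratio is
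\[
\frac1{t^2}\int_0^t\!\!\int_0^t\varphi(\lambda-2t+u+v)\,dv\,du ,
\]
which tends to $(1+\lambda)^{q-2}$ as $t\to0$.
\eop

\begin{Rem}
Let $1<q<2$ and $h=\lambda^{1-q}$. By (\ref{mix}) and Lemma \ref{chain}, the inequality (\ref{rem}) also holds with $A_q(\lambda)$ in place of $\gamma_{\lambda,q}$. The limit (\ref{infty}) remains valid for these $q$. Letting $\lambda\to\infty$, we obtain a refinement of the strong subadditivity of \cite{Fur}:
\[
T_q(X,Z)+T_q(Y,Z)-T_q(X,Y,Z)-T_q(Z)\ge\frac{27(1-2^{1-q})^2}{8(q-1)}L(X;Y|Z).
\]
\end{Rem}

\begin{Prop}\label{equal}
Let $(\lambda,q)$ be admissible. Equality holds in (\ref{SSA}) exactly in the following cases.
\begin{itemize}
\item[(a)] For each $z_k$ with $p(z_k)>0$, at least one of $X$ and $Y$ is almost surely constant given $Z=z_k$.
\item[(b)] $q<1$, $\lambda=\lambda_q$, $Z$ is almost surely constant, and $X$ and $Y$ are independent, each being uniform on two values.
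\end{itemize}
\end{Prop}

\textit{Proof:} Condition (a) says that $M(P_k)=0$ for all $k$, and then every $\Delta_{f_q}(P_k)$ vanishes. In case (b) equality holds because $D_q(\lambda_q)=0$.

Conversely, suppose that equality holds and that $M(P_k)>0$ for some $k$. By Theorem \ref{remainder} we have $\gamma_{\lambda,q}=0$, so $q<1$ and $\lambda=\lambda_q$. Let $P$ be the $n\times m$ table obtained from $P_k$ by deleting its zero rows and columns. Then $n,m\ge2$, and $\Delta_{f_q}(P)=0$ since all terms in (\ref{slices}) are nonnegative. By Lemma \ref{chain} and Proposition \ref{bound}, all $\Delta_{f_q}(P^{ij})$ vanish, and $M(P^{ij})>0$ for some $(i,j)$.

Proposition \ref{rigid} with $\gamma=0$ shows that this $P^{ij}$ equals $U_s$ with $s=S_{ij}$. Then $D_q(s)=0$, so $S_{ij}=\lambda$. It follows that $p(z_k)=1$ and, as $P$ has no zero row or column, that $(i,j)=(n,m)$. Hence $p_{nm}=\lambda/4$. The argument applies to every ordering of the rows and columns, so all entries of $P$ equal $\lambda/4$ and $n=m=2$. This is case (b).
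\eop

\section{Tsallis hypoentropy of density matrices}

For a density matrix $\rho$ on a finite dimensional space, let $H_{\lambda,q}(\rho)$ and $T_2(\rho)$ be the corresponding quantities for its eigenvalues. Subscripts denote reduced density matrices. The quantum Tsallis entropy is subadditive for $q>1$ by a theorem of Audenaert \cite{Aud}, and Petz and Virosztek \cite{PV} showed that it is strongly subadditive only for $q=1$. In the proof below, the first part uses dephasing as in \cite{ZZM}, and the second uses the states of \cite[Example 2]{PV}.

\begin{Prop}
Let $\lambda>0$ and $q>0$.
\begin{itemize}
\item[(1)] $H_{\lambda,q}(\rho_{12})\le H_{\lambda,q}(\rho_1)+H_{\lambda,q}(\rho_2)$ holds for all bipartite density matrices if and only if $(\lambda,q)$ is admissible. In that case
\[
H_{\lambda,q}(\rho_1)+H_{\lambda,q}(\rho_2)-H_{\lambda,q}(\rho_{12})\ge\frac{q\lambda h}2\theta_q\gamma_{\lambda,q}\{T_2(\rho_1)+T_2(\rho_2)-T_2(\rho_{12})\}\ge0 .
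\]
\item[(2)] There is a density matrix $\rho_{123}$ such that
\[
H_{\lambda,q}(\rho_{123})+H_{\lambda,q}(\rho_2)>H_{\lambda,q}(\rho_{12})+H_{\lambda,q}(\rho_{23}).
\]
\end{itemize}
\end{Prop}

\textit{Proof:} If $(\lambda,q)$ is not admissible, diagonal matrices violate both subadditivities by Theorem \ref{main}. So let $(\lambda,q)$ be admissible.

(1) Take orthonormal eigenbases $\{e_i\}$ of $\rho_1$ and $\{e_j'\}$ of $\rho_2$, and let $P$ have the entries $p_{ij}=\lambda\langle e_i\otimes e_j',\rho_{12}(e_i\otimes e_j')\rangle$. Its row and column sums are the eigenvalues of $\lambda\rho_1$ and $\lambda\rho_2$. If $F$ is convex on $[0,\lambda]$ and $F(0)=0$, Jensen's inequality gives $\Tr F(\lambda\rho_{12})\ge\sum_{i,j}F(p_{ij})$, and therefore
\[
F(\lambda)+\Tr F(\lambda\rho_{12})-\Tr F(\lambda\rho_1)-\Tr F(\lambda\rho_2)\ge\Delta_F(P).
\]
The function $F(x)=f_q(x)-\theta_q\gamma_{\lambda,q}x^2/2$ is convex on $[0,\lambda]$, because $\varphi$ is monotone and $\gamma_{\lambda,q}\le\min\{\varphi(0),\varphi(\lambda)\}$. It satisfies $\Delta_F(P)\ge0$ by Proposition \ref{bound}. In view of (\ref{Hf}), this proves the first inequality. The choice $F(x)=x^2/2$ proves the second.

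(2) Let $\rho_{123}=\rho_{12}\otimes\rho_3$, where $\rho_{12}$ is pure, $\rho_2$ has eigenvalues $\frac13,\frac23$, and $\rho_3$ has eigenvalues $\frac12,\frac12$. The left hand side minus the right hand side is $H_{\lambda,q}(\rho_3)+H_{\lambda,q}(\rho_2)-H_{\lambda,q}(\rho_2\otimes\rho_3)$. This is positive by Theorem \ref{main} and Proposition \ref{equal}.
\eop

\section{Concluding remarks}

For random variables, subadditivity and strong subadditivity of $H_{\lambda,q}$ are equivalent, and a single distribution decides both. The restriction $q\le2$ in \cite{FMS} came from the monotonicity of $H_{\lambda,q}$ in $\lambda$, and it can be dropped. The restriction $q\ge1$ can be dropped exactly up to the level $\lambda_q$. This level is finite, in agreement with the failure of subadditivity for $T_q$, and it diverges at the rate (\ref{asym}) as $q\to1$.

One point remains open. For $1<q<2$ we have located the best constant in (\ref{rem}) only between $\frac{27}{32}\gamma_{\lambda,q}$ and $\gamma_{\lambda,q}$. The term $E_0$ in the proof of Lemma \ref{trap} is negative for these $q$, and we do not know whether $\theta_q$ can be replaced by $1$ there.

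\end{document}
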